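\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\def\tr{{\rm tr}}
\def\diag{{\rm diag}}
\def\dist{{\rm dist}}
\def\E{\mathbb{E}}

\begin{document}

\begin{center}
{\Large \bf On the Value of a Partial Variable Ordering for Inverse Covariance Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The block Cholesky decomposition of Kang, Lian and Deng (2023) estimates an inverse covariance matrix when the order of the variables is only partly known. We determine what such knowledge is worth for every partial order $P$ on $p$ variables, when the Cholesky factor has bandwidth $k$ in an unknown ordering compatible with $P$. With $n$ observations, the minimax squared Frobenius risk is of order $\{pk+\log e(P)\}/n$, where $e(P)$ counts the compatible orderings. The minimax squared spectral risk is of order $\{k+\log a_k(P)\}/n$, where $a_k(P)$ counts the antichains of size at most $k$. For fast procedures the spectral risk is governed instead by a covering cost $\tau$. A semidefinite program that learns a taper from the data attains $\tau^2/n$ up to logarithmic factors, and a duality argument gives a matching lower bound for low-degree polynomials, again for every $P$. For ordered groups with largest size $p_{\max}$ this rate is $\{k+\min(k^2,p_{\max})\}/n$, and under the planted clique hypothesis no polynomial-time estimator improves it by a polynomial factor. Thus ordering information saves at most a logarithmic factor when computation is free, but up to a factor of about $k$ when it is not.
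\end{abstract}

\section{Introduction}
An inverse covariance matrix determines the best linear predictors and the conditional independence graph of a Gaussian vector. In high dimensions it can be estimated only under structural assumptions, and the available assumptions depend on what is known about the order of the variables. The literature treats two extreme situations.

In the first, the ordering is known. The modified Cholesky decomposition (MCD) of Pourahmadi (1999) regresses each variable on its predecessors, and one may keep only the nearest $k$ of them (Bickel and Levina, 2008; Rothman et al., 2010). Optimal rates for banded and nearly banded models were found by Cai et al.\ (2010), Verzelen (2010), Hu and Negahban (2017) and Liu and Ren (2020). The squared spectral error grows linearly in $k$.

In the second, no ordering is given. One can estimate an ordering first (Wagaman and Levina, 2009; Rajaratnam and Salzman, 2013), but weak dependence need not determine it. One can also use sparsity alone, in which case the squared spectral error grows like $k^2$ (Cai et al., 2016).

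Kang, Lian and Deng (2023) observed that many data sets lie between these extremes. In their setting the variables form ordered groups of sizes $p_1,\ldots,p_M$, and no order is known inside a group. Their block Cholesky decomposition (BCD) has a Frobenius error bound in which $\sum_j p_j\log p_j$ replaces $p\log p$, and they concluded that a partial ordering is useful. A comparison of upper bounds, however, cannot show how much the information is worth, or which features of it matter. Ordered groups are also only one form of partial information. Several production lines may each be ordered internally, for example, while their relative timing is unknown.

In this work we answer these questions for an arbitrary partial order $P$, assuming that the Cholesky factor is banded in some unknown ordering compatible with $P$. We obtain the minimax rates under the Frobenius and spectral norms, with constants that do not depend on $P$. The first is governed by the number of linear extensions of $P$ and the second by the number of its small antichains. We then identify a third quantity, a covering cost, that governs fast procedures. A cheap cover yields a convex estimator, and the absence of a cheap cover yields a prior that defeats all low-degree polynomials. For ordered groups we confirm the resulting rate by a reduction from planted clique. None of the upper bounds assumes a minimum signal strength or requires the ordering to be identifiable.

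Section 2 describes the model and the estimators. Section 3 states the main theorems, and Section 4 evaluates them for two kinds of partial order. Section 5 discusses limitations. The Appendix contains the proofs.

\section{The Proposed Method}
\subsection{Banded Cholesky Factors under a Partial Ordering}
Let $x_1,\ldots,x_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors, with $n,p\ge2$. Put $\Omega=\Sigma^{-1}$ and $S=n^{-1}\sum_l x_lx_l'$. We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\circ$ for the entrywise product. Fix $\theta>1$, and let $\mathcal Q$ be the set of symmetric matrices with all eigenvalues in $[1/\theta,\theta]$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $\theta$.

The prior information is a partial order $P$ on $[p]=\{1,\ldots,p\}$. A \emph{linear extension} is a bijection $\sigma:[p]\to[p]$ with $\sigma(i)<\sigma(j)$ whenever $i$ precedes $j$ in $P$. Their number is $e(P)$. An \emph{antichain} is a set of pairwise incomparable variables, and $a_k(P)$ is the number of antichains with at most $k$ elements, including the empty one.

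A matrix is \emph{$(\sigma,k)$-banded} if its $(i,j)$ entry vanishes whenever $|\sigma(i)-\sigma(j)|>k$. If $\Omega=T'D^{-1}T$ is the MCD in the order $\sigma$, then $T$ is $(\sigma,k)$-banded exactly when $\Omega$ is. For $1\le k\le p$ our parameter space is
\[
\mathcal B(P,k)=\{\Omega\in\mathcal Q:\ \Omega\text{ is $(\sigma,k)$-banded for some linear extension $\sigma$ of $P$}\}.
\]
We write $\dist_k(\Omega)$ for the spectral distance from $\Omega$ to this set.

A set $U\subset[p]$ is an \emph{$m$-window} if, for some linear extension $\sigma$, the set $\sigma(U)$ lies within $m$ consecutive integers. Let $\mathcal W_m$ be the family of $m$-windows, and put
\[
\|H\|_{(m)}=\max_{U\in\mathcal W_m}\|H_{UU}\|.
\]

\subsection{Parameter Estimation}
When computation is unrestricted we use
\[
\hat\Omega_1\in\arg\min_{\Omega\in\mathcal B(P,k)}\{\tr(S\Omega)-\log\det\Omega\},\qquad
\hat\Omega_2\in\arg\min_{\Omega\in\mathcal B(P,k)}\|\Omega^{-1}-S\|_{(Lk)},
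\]
where $L=L(\theta)$ is the integer of Lemma \ref{l:stable}. Both search over all linear extensions.

A fast procedure can examine only a limited number of sets of variables. Call a collection $\mathcal L$ of nonempty subsets of $[p]$ a \emph{list} if it contains all singletons. Give a set $A$ the cost $s_A=|A|^{1/2}$, which is the scale of $\sqrt n\,\|(S-\Sigma)_{AA}\|$. The \emph{covering cost} of a list is
\[
\tau(\mathcal L,k)=\max_{U\in\mathcal W_k}\ \min\Big\{\sum_{A\in\mathcal L'}s_A:\ \mathcal L'\subset\mathcal L,\ U\subset\bigcup_{A\in\mathcal L'}A\Big\}.
\]
It lies between $\sqrt k$ and $k$. For an integer $d\ge1$ define
\begin{equation}\label{e:tau}
\tau_d=\tau_d(P,k)=\min\{\tau(\mathcal L,k):\ |\mathcal L|\le3p^d\}.
\end{equation}
A list is chosen from $P$ and $k$ alone, before the data are seen. Section 4 gives explicit choices.

Fix a list and a number $\tau$ with $\tau(\mathcal L,k)\le\tau\le k$. Put
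\[
J=\lceil\theta^2\log n\rceil,\qquad r=Jk,\qquad b=2J\tau,
\]
and delete from $\mathcal L$ the sets with $s_A>b$. We now build a convex cone containing $vv'$ for every vector $v$ supported on a $2r$-window.

For each $\mathcal T\subset\mathcal L$ with $|\mathcal T|\le3$, let $Y^{\mathcal T}$ be a positive semidefinite matrix indexed by the pairs $(A,i)$ with $i\in A\in\mathcal L$. Denote its blocks by $Y^{\mathcal T}_{AB}$. It represents the outer product of the pieces of $v$ in a cover, multiplied by the indicator that the cover uses every set in $\mathcal T$. For $|\mathcal T|\le2$ and $A,B\in\mathcal L$ we require
\begin{align}
Y^{\mathcal T\cup\{A\}}_{AB}&=Y^{\mathcal T}_{AB},\label{e:K1}\\
\sum_{A\in\mathcal L}s_AY^{\mathcal T\cup\{A\}}&\preceq5b\,Y^{\mathcal T},\label{e:K2}\\
Y^{\mathcal T}_{(A,i),(B,i)}&=0\qquad(A\ne B,\ i\in A\cap B).\label{e:K3}
\end{align}
Let $\mathcal K$ consist of the $p\times p$ matrices $X$ with $X_{ij}=\sum_{A\ni i,\,B\ni j}Y^{\emptyset}_{(A,i),(B,j)}$ for some such system. Define
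\begin{align*}
\|H\|_{\mathcal K}&=\max\{|\langle H,X\rangle|:\ X\in\mathcal K,\ \tr X\le1\},\\
\mathcal Z&=\{2Z_1-Z_2:\ Z_1,Z_2\in\mathcal K\text{ have unit diagonal}\}.
\end{align*}
The members of $\mathcal Z$ serve as tapers. We choose one that discards no visible signal.

\medskip
\noindent\textbf{Algorithm 1}

\noindent Input: the data, $\theta$, $k$, a list $\mathcal L$ and the number $\tau$.

Step 1: Find $\hat Z\in\mathcal Z$ minimizing $\|S-Z\circ S\|_{\mathcal K}$ to within $1/n$.

Step 2: Clip the eigenvalues of $\hat Z\circ S$ to $[1/\theta,\theta]$, giving $\hat\Sigma$.

\noindent Output: $\hat\Omega=\hat\Sigma^{-1}$.
\medskip

Step 1 is a convex problem, and the output is positive definite. No ordering is estimated.

\subsection{Comparison and Connection with Existing Work}
For ordered groups, a matrix in $\mathcal B(P,k)$ has block Cholesky factors with $O(pk)$ nonzero entries. It therefore belongs to the sparse model of Kang et al.\ (2023), whose bound on the squared error is then of order up to $pk\log p/n$. For a total order, $\mathcal Z$ contains the trapezoidal taper of Cai et al.\ (2010), and we use their representation of it as an average of blocks. Bien et al.\ (2016) learn a taper by convex optimization when the order is known. The cone $\mathcal K$ combines semidefinite relaxation of sparse eigenvectors (d'Aspremont et al., 2007) with lifting in the manner of Sherali and Adams (1990).

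With no ordering information, Chandrasekaran and Jordan (2013) studied time and sample tradeoffs for denoising a permuted tridiagonal matrix. Flammarion et al.\ (2019) and Even et al.\ (2025) studied statistical and computational limits of seriation. Computational barriers are known for a sparse spike or submatrix (Berthet and Rigollet, 2013; Ma and Wu, 2015) and for several particular structured supports (Brennan and Bresler, 2020; Wang et al., 2024; Choi et al., 2026). We know of no earlier rate for a general partial order. Lemmas \ref{l:noise} and \ref{l:dual}, which give the two sides of our computational result, apply to any family of supports that is closed under taking subsets.

\section{Theoretical Properties}
Throughout this section $P$ is an arbitrary partial order and $1\le k\le p$. We first give the minimax rates.

\begin{theorem}\label{t:minimax}
(a) If $n\ge\log p$, then
\[
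\inf_{\hat\Omega}\sup_{\Omega\in\mathcal B(P,k)}\E\|\hat\Omega-\Omega\|_F^2\asymp\min\Big\{p,\ \frac{pk+\log e(P)}{n}\Big\}.
\]
(b) For all $n$,
\[
\inf_{\hat\Omega}\sup_{\Omega\in\mathcal B(P,k)}\E\|\hat\Omega-\Omega\|^2\asymp\min\Big\{1,\ \frac{k+\log a_k(P)}{n}\Big\}.
\]
The rates are attained by $\hat\Omega_1$ and $\hat\Omega_2$, respectively.
\end{theorem}

The next two theorems describe fast procedures. Running times refer to the usual model with real arithmetic and sampling from explicit densities.

\begin{theorem}\label{t:alg}
Algorithm 1 runs in time polynomial in $n$ and $|\mathcal L|$. For every $\Omega\in\mathcal Q$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\hat\Omega-\Omega\|^2\le C\,\dist_k(\Omega)^2+C\,\frac{\tau^2}{n}\,(\log n)^2(\log p)(\log|\mathcal L|+t).
\]
\end{theorem}

\begin{theorem}\label{t:low}
(a) Let $1\le d\le n$ and $0<\beta\le\min(\theta-1,1/2)$, and suppose that
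\[
\varepsilon=3n\beta^2(1+\log p)^3/\tau_d^2\le1/2.
\]
There is a random unit vector $v$, supported on a $k$-window, with the following property. Let $\E_0$ refer to $\Sigma=I$, and let $\E_1$ refer to $\Sigma=I+\beta vv'$, averaged over $v$. Every polynomial $f$ of the data with degree at most $2d$ satisfies
\[
(\E_1f-\E_0f)^2\le2\varepsilon\,{\rm Var}_0(f).
\]
(b) Let $q=\lceil\log p\rceil$ and $1\le d\le n/q$. Every estimator whose entries are polynomials of the data with degree at most $d$ satisfies
\[
\sup_{\Omega\in\mathcal B(P,k)}\big(\E\|\hat\Omega-\Omega\|^{4q}\big)^{1/(2q)}\ge c\min\Big\{1,\ \frac{\tau_{dq}^2}{n\log^3p}\Big\}.
\]
\end{theorem}

The last theorem covers all polynomial-time estimators, conditionally. The \emph{planted clique hypothesis} states that, for each fixed $\eta\in(0,1/2)$, no randomized polynomial-time test distinguishes the random graph $G(2N,1/2)$ from the same graph with a random planted clique of size $\lfloor N^{1/2-\eta}\rfloor$, with both error probabilities tending to zero.

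\begin{theorem}\label{t:pc}
Assume the planted clique hypothesis. For each $N$, let $(P,k,n)$ be computable in time polynomial in $N$, with $p$ and $n$ polynomially bounded in $N$. Suppose that $P$ has an antichain of size $2N$, that $k^2\ge N$ and that $n\ge N$. Then for every $\delta\in(0,1)$ and every randomized polynomial-time estimator,
\[
\sup_{\Omega\in\mathcal B(P,k)}\E\|\hat\Omega-\Omega\|^2\ge N^{1-\delta}/n\quad\text{for infinitely many }N.
\]
\end{theorem}

Three remarks help to interpret these results.

First, Theorem \ref{t:minimax} says exactly when partial information is as good as a full ordering. When $n$ is large enough that the minima are given by their second terms, the condition is $\log e(P)=O(pk)$ for the Frobenius norm and $\log a_k(P)=O(k+\log p)$ for the spectral norm. Since $e(P)\le p^p$ and $a_k(P)\le(p+1)^k$, no ordering information improves either rate by more than a factor of order $\log p$. The quantity $\log e(P)$ is also the order of the number of comparisons needed to finish sorting the variables (Kahn and Kim, 1995).

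Second, Theorems \ref{t:alg} and \ref{t:low} meet at the same quantity for every $P$. Let $d$ be at most a power of $\log p$. Given an optimal list in \eqref{e:tau}, Algorithm 1 attains $\tau_d^2/n$, up to logarithmic factors, in time polynomial in $n$ and $p^d$. Its tail bound also controls the moment used in Theorem \ref{t:low}(b). An estimator better by a sufficiently large logarithmic factor would distinguish the two hypotheses of Theorem \ref{t:low}(a), which no polynomial of degree $2d$ separates. This is the standard low-degree evidence for computational hardness (Kunisky et al., 2019). Theorem \ref{t:low} is unconditional, but it is a statement about polynomials and not about all algorithms.

Third, $\tau_d^2$ ranges from $k$ to about $k^2$ as $P$ varies. The main value of ordering information is therefore computational.

\section{Case Studies}
We evaluate the three quantities in two examples. Table \ref{tab} lists $n$ times the rates, omitting the truncations at $p$ and $1$. The last column is accurate up to logarithmic factors.

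\begin{table}[h]
\centering\small
\caption{Squared error rates, multiplied by $n$.}\label{tab}
\begin{tabular}{llll}
\hline
Information & Frobenius & Spectral & Spectral, Algorithm 1\\\hline
Full ordering & $pk$ & $k+\log p$ & $k$\\
Ordered groups & $pk+\sum_jp_j\log p_j$ & $k\log(e+p_{\max}/k)+\log p$ & $k+\min(k^2,p_{\max})$\\
$w\le k$ sequences & $pk$ & $k+w\log(1+p/w)$ & $\min(kw,p)$\\
None & $p(k+\log p)$ & $k\log(ep/k)$ & $\min(k^2,p)$\\\hline
\end{tabular}
\end{table}

\subsection{Ordered Groups}
Let $P$ consist of ordered groups of sizes $p_1,\ldots,p_M$, the largest being $p_{\max}$. Then $e(P)=\prod_jp_j!$, and the antichains are the subsets of single groups. This gives the two minimax entries of the table. The expression $\sum_jp_j\log p_j$ of Kang et al.\ (2023) thus appears here in a lower bound as well, as the entropy of the missing part of the ordering.

Take as list all intervals of one fixed linear extension. The groups met by a $k$-window lie in such an interval of length at most $k+2p_{\max}$, so the covering cost is at most $\min\{k,(k+2p_{\max})^{1/2}\}$. This list is nearly optimal.

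\begin{corollary}\label{c:groups}
For ordered groups and $d\ge2$,
\[
c\,\frac{k+\min(k^2,p_{\max})}{d\log p}\le\tau_d^2\le2\{k+\min(k^2,p_{\max})\}.
\]
\end{corollary}

Theorem \ref{t:pc} applies with $N$ of order $\min(k^2,p_{\max},n)$. Together with Theorem \ref{t:minimax}(b), it shows that the resulting rate cannot be improved by a polynomial factor in polynomial time. When dependence decays gradually, the gap changes the exponent of $n$. For $\alpha>0$ let
\[
\mathcal A(P,\alpha)=\{\Omega\in\mathcal Q:\ \dist_k(\Omega)\le k^{-\alpha}\text{ for all }1\le k\le p\}.
\]

\begin{corollary}\label{c:decay}
Fix $\alpha$, and consider ordered groups with $n^{1/(2\alpha+1)}\le p\le n^{O(1)}$. Up to logarithmic factors, the minimax squared spectral risk over $\mathcal A(P,\alpha)$ is $n^{-2\alpha/(2\alpha+1)}$, and Algorithm 1 attains
\[
n^{-2\alpha/(2\alpha+1)}+\min\big\{p_{\max}/n,\ n^{-\alpha/(\alpha+1)}\big\}
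\]
in polynomial time. Theorem \ref{t:pc} holds with $\mathcal A(P,\alpha)$ in place of $\mathcal B(P,k)$ whenever $2N\le p_{\max}$ and $N^{\alpha+1}\le n$.
\end{corollary}

Under the planted clique hypothesis there are thus two thresholds for the polynomial-time exponent. If $p_{\max}\le n^{1/(2\alpha+1)}$, the groups are as useful as a full ordering. If $p_{\max}\ge n^{1/(\alpha+1)}$, they are no more useful than no ordering at all.

\subsection{Parallel Sequences}
Let $w$ be the largest size of an antichain of an arbitrary $P$. By the theorem of Dilworth (1950), $P$ splits into $w$ chains, which can be found by bipartite matching. Take as list the set $[p]$ and all intervals of these chains. Any $k$ consecutive variables of a linear extension meet each chain in an interval. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:width}
\tau(\mathcal L,k)^2\le\min(kw,k^2,p).
\end{equation}
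In particular, for every partial order of bounded width, Algorithm 1 with this explicit list attains the known-order rate up to logarithmic factors.

Now let $P$ consist of $w\le k$ unrelated sequences, each of length $p/w$. Then $e(P)\le w^p$ and $a_k(P)=(1+p/w)^w$, and \eqref{e:width} is nearly sharp.

\begin{corollary}\label{c:chains}
For $w\le k$ parallel sequences of equal length and $d\ge2$,
\[
c\,\frac{\min(kw,p)}{d\log p}\le\tau_d^2\le\min(kw,p).
\]
\end{corollary}

Ordered groups of size $w$ and $w$ parallel sequences have the same width, and both have $\log e(P)=p\log w+O(p)$. Yet their squared covering costs differ by a factor of about $w$ when $p\ge kw$. Neither width nor entropy therefore determines the computational value of a partial ordering.

\section{Discussion}
We have determined the minimax rates for a banded inverse covariance matrix under every partial ordering, and have characterized the rate of fast procedures by a covering cost.

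Several questions remain. First, the computational bounds match only up to logarithmic factors. For a general $P$ the matching lower bound concerns polynomials, while the planted clique reduction uses only one large antichain. Second, we gave nearly optimal lists for two families and the bound \eqref{e:width} in general, but we have no fast way to find a nearly optimal list for every $P$. Third, we have not determined when the exact Frobenius rate is attainable in polynomial time. Finally, the estimators take $k$ and $\theta$ as known, and the results concern banded or nearly banded factors rather than arbitrary sparse ones.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}.
\item Barvinok, A. and Samorodnitsky, A. (2007). Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel J. Math.} 158.
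\item Berthet, Q. and Rigollet, P. (2013). Computational lower bounds for sparse PCA. arXiv:1304.0828.
\item Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. \emph{Ann. Statist.} 36.
\item Bien, J., Bunea, F. and Xiao, L. (2016). Convex banding of the covariance matrix. \emph{J. Amer. Statist. Assoc.} 111.
\item Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
\item Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann. Statist.} 44.
\item Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. \emph{Ann. Statist.} 38.
\item Chandrasekaran, V. and Jordan, M. I. (2013). Computational and statistical tradeoffs via convex relaxation. \emph{Proc. Natl. Acad. Sci.} 110.
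\item Choi, I., Patil, P. and Rinaldo, A. (2026). On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.
\item d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.} 49.
\item Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. \emph{Ann. of Math.} 51.
\item Even, B., Giraud, C. and Verzelen, N. (2025). Computational barriers for permutation-based problems, and cumulants of weakly dependent random variables. arXiv:2507.07946.
\item Flammarion, N., Mao, C. and Rigollet, P. (2019). Optimal rates of statistical seriation. \emph{Bernoulli} 25.
\item Gr\"ochenig, K. and Klotz, A. (2010). Noncommutative approximation: inverse-closed subalgebras and off-diagonal decay of matrices. \emph{Constr. Approx.} 32.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
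\item Hu, A. and Negahban, S. (2017). Minimax estimation of bandable precision matrices. arXiv:1710.07006.
\item Kahn, J. and Kim, J. H. (1995). Entropy and sorting. \emph{J. Comput. System Sci.} 51.
\item Kang, X., Lian, J. and Deng, X. (2023). On block Cholesky decomposition for sparse inverse covariance estimation. arXiv:2308.09256.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Liu, Y. and Ren, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. \emph{Ann. Statist.} 48.
\item Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43.
\item Pourahmadi, M. (1999). Joint mean-covariance models with applications to longitudinal data: unconstrained parameterisation. \emph{Biometrika} 86.
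\item Rajaratnam, B. and Salzman, J. (2013). Best permutation analysis. \emph{J. Multivariate Anal.} 121.
\item Rothman, A. J., Levina, E. and Zhu, J. (2010). A new approach to Cholesky-based covariance regularization in high dimensions. \emph{Biometrika} 97.
\item Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3.
\item Talagrand, M. (2010). Are many small sets explicitly small? \emph{STOC}.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Verzelen, N. (2010). Adaptive estimation of covariance matrices via Cholesky decomposition. \emph{Electron. J. Stat.} 4.
\item Wagaman, A. S. and Levina, E. (2009). Discovering sparse covariance structures with the Isomap. \emph{J. Comput. Graph. Statist.} 18.
\item Wang, G., Lou, M. and Pananjady, A. (2024). Do algorithms and barriers for sparse principal component analysis extend to other structured settings? \emph{IEEE Trans. Signal Process.}
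\end{list}}

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}
We first prove eight lemmas, and then the theorems and corollaries. For a linear extension $\sigma$, let $Z_{\sigma,m}$ have entries $(1-|\sigma(i)-\sigma(j)|/m)_+$. Cut the order $\sigma$ into consecutive blocks of length $m$, the last possibly shorter. Let $\Pi_{\sigma,m}H$ retain the entries of $H$ whose indices lie in equal or adjacent blocks, and set the others to zero.

\begin{lemma}\label{l:win}
(a) $\max\{2^k,a_k(P)\}\le|\mathcal W_k|\le2^ka_k(P)^2$. Every $Lk$-window is a union of $L$ members of $\mathcal W_k$.

(b) $Z_{\sigma,m}$ is a nonnegative combination of matrices $1_U1_U'$ with $U\in\mathcal W_m$, and $\|Z_{\sigma,m}\circ H\|\le\|H\|_{(m)}\le\|H\|$.

(c) $\Pi_{\sigma,m}H$ is $(\sigma,2m)$-banded, equals $H$ if $H$ is $(\sigma,m)$-banded, and has norm at most $3\|H\|_{(2m)}$.
\end{lemma}

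\begin{proof}
(a) All subsets of $k$ consecutive variables are windows. An antichain can be made consecutive by listing first the variables strictly below one of its elements, then the antichain, and then the rest. This proves the lower bound. A set of consecutive variables consists of all variables lying between one of its minimal and one of its maximal elements in $P$. It is therefore determined by two antichains, which proves the upper bound. For the last claim, cut the interval into $L$ pieces.

(b) We have $Z_{\sigma,m}=m^{-1}\sum_I1_{\sigma^{-1}(I)}1_{\sigma^{-1}(I)}'$, where $I$ runs over the integer intervals of length $m$. Grouping them by left endpoint modulo $m$ writes $Z_{\sigma,m}\circ H$ as an average of block diagonal matrices with blocks $H_{UU}$, $U\in\mathcal W_m$.

(c) The norm of each of the three block diagonals is the largest norm of its blocks. Each block is a submatrix of some $H_{UU}$ with $U\in\mathcal W_{2m}$. The other claims follow from the definition.
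\end{proof}

\begin{lemma}\label{l:conc}
Let $g_1,\ldots,g_N$ be independent $\mathcal N_p(0,\Gamma)$ vectors with $\|\Gamma\|\le\theta$. Let $G=\sum_l\lambda_l(g_lg_l'-\Gamma)$ with fixed $\lambda_l\in[0,1]$. For a symmetric matrix $H$, a set $U$ and $x\ge1$, each of the following holds with probability at least $1-e^{-x}$:
\[
|\langle G,H\rangle|\le C\big(\sqrt{Nx}\,\|H\|_F+x\|H\|\big),\qquad
\|G_{UU}\|\le C\big(\sqrt{N(|U|+x)}+|U|+x\big).
\]
\end{lemma}

\begin{proof}
After diagonalizing $\Gamma^{1/2}H\Gamma^{1/2}$, the first bound is Bernstein's inequality for a weighted sum of centered $\chi_1^2$ variables. For the second, apply the first to $H=uu'$ with $u$ in a $1/4$-net of the unit sphere of $\mathbb R^U$ of size at most $9^{|U|}$. See Vershynin (2018, Sections 2.8 and 4.4).
\end{proof}

The next lemma turns the size of an arbitrary family of supports into a packing at a constant scale. The logistic inequality in its proof is due to Barvinok and Samorodnitsky (2007). Here $g_U$ denotes $g$ with the coordinates outside $U$ set to zero.

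\begin{lemma}\label{l:pack}
Let $\mathcal F$ be a family of subsets of $[N]$, and let $e^h$ be the number of sets contained in a member of $\mathcal F$. Suppose $h\ge200$, and let $\mathcal E\subset\mathbb R^N$ have standard Gaussian measure at least $3/4$. There is a set $\mathcal V$ of unit vectors with $\log|\mathcal V|\ge h/64$ and $\|v\pm\tilde v\|\ge1/4$ for distinct $v,\tilde v\in\mathcal V$. Each member has the form $g_U/\|g_U\|$ with $g\in\mathcal E$, $U\in\mathcal F$ and $\|g_U\|^2\ge h/4$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent with $\Pr(\xi_i>t)=1/(1+e^t)$. Every nonempty family $\mathcal G$ of subsets of $[N]$ satisfies
\[
\E\max_{U\in\mathcal G}\sum_{i\in U}\xi_i\ge\log|\mathcal G|.
\]
To see this, split $\mathcal G$ according to whether a member contains $N$. Then use induction, Jensen's inequality given $\xi_N$, and the identity $\E\max(y,z+\xi_N)=\log(e^y+e^z)$. If one part is empty, use $\E\xi_N=0$.

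Let $g$ be standard Gaussian. From $(x+u)^2/2\le x^2+u^2$ we get, for $x\ge0$,
\[
\Pr(|g_i|>x)\ge e^{-x^2}/\sqrt2\ge1/(1+e^{2x^2}).
\]
Thus $2g_i^2$ stochastically dominates $\xi_i$, and $\psi(g)=\max_{U\in\mathcal F}\|g_U\|$ satisfies $\E\psi^2\ge h/2$. As $\psi$ is 1-Lipschitz, its variance is at most one. By Chebyshev's inequality, the event $\{g\in\mathcal E,\ \psi\ge\sqrt h/2\}$ has probability at least $1/2$.

Let $\mathcal V$ be a maximal separated set of vectors of the stated form. On this event the maximizing vector $g_U/\psi$ is within $1/4$ of $v$ or $-v$ for some $v\in\mathcal V$. The difference is supported on two members of $\mathcal F$, so its inner product with $g$ is at most $\sqrt2\psi/4$. Hence $|v'g|\ge\psi/2\ge\sqrt h/4$. A union bound gives $1/2\le2|\mathcal V|e^{-h/32}$, which proves the lemma.
\end{proof}

The inverse of a banded matrix is not banded, and two candidates may be banded in different orders. Nevertheless, windows of length $O(k)$ control their difference. The use of commutators to measure off-diagonal decay follows Gr\"ochenig and Klotz (2010).

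\begin{lemma}\label{l:stable}
There is an integer $L=L(\theta)$ such that all $\Omega_1,\Omega_2\in\mathcal B(P,k)$ satisfy
\[
\|\Omega_1^{-1}-\Omega_2^{-1}\|\le6\|\Omega_1^{-1}-\Omega_2^{-1}\|_{(Lk)}.
\]
\end{lemma}

\begin{proof}
Put $m=Lk$. For a linear extension $\sigma$, let $\Lambda=\diag(\sigma(1),\ldots,\sigma(p))$, $\partial H=\Lambda H-H\Lambda$ and $|H|_\sigma=\|H\|+\|\partial H\|/k$. This norm is submultiplicative by the product rule. Let $H(t)=e^{{\rm i}t\Lambda}He^{-{\rm i}t\Lambda}$. If $H$ is $(\sigma,j)$-banded, then $H(t)$ is a trigonometric polynomial of degree at most $j$ with constant norm. Bernstein's inequality for such polynomials gives $\|\partial H\|\le j\|H\|$.

The matrix $Z_{\sigma,m}\circ H$ is the average of $H(t)$ under the Fej\'er density on $[-\pi,\pi]$. That density gives mass at most $\pi/(mu)$ to $\{|t|>u\}$. Also $\|H(t)-H\|\le\min(|t|\,\|\partial H\|,2\|H\|)$. Taking $u=1/(k\sqrt L)$ yields
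\begin{equation}\label{e:fejer}
\|H-Z_{\sigma,m}\circ H\|\le7L^{-1/2}|H|_\sigma.
\end{equation}

Let $\Omega_i$ be $(\sigma_i,k)$-banded. Put $\Sigma_i=\Omega_i^{-1}$, $\Delta=\Sigma_1-\Sigma_2$ and $\delta=\|\Delta\|$. Define $F_iH=Z_{\sigma_i,m}\circ H$ and $R_iH=H-F_iH$. These maps commute, and $\|R_iH\|\le2\|H\|$. Since $\partial\Sigma_i=-\Sigma_i(\partial\Omega_i)\Sigma_i$, we have $|\Sigma_i|_{\sigma_i}\le\theta+\theta^3$. Apply \eqref{e:fejer} to each $\Sigma_i$ in its own order to get
\begin{equation}\label{e:far}
\|R_1R_2\Delta\|\le C_1L^{-1/2}.
\end{equation}

For a second bound, put $K=\Omega_2-\Omega_1$, so that $\|K\|\le\theta^2\delta$. Let $K_1=\Pi_{\sigma_1,k}K$ and $K_2=K-K_1=\Omega_2-\Pi_{\sigma_1,k}\Omega_2$. Each $K_i$ is $(\sigma_i,2k)$-banded with norm at most $4\|K\|$, so $|K_i|_{\sigma_i}\le C\delta$. Moreover,
\[
\Delta=\Sigma_1K\Sigma_2=\Sigma_1K_1\Sigma_1+\Sigma_2K_2\Sigma_2-\Sigma_1K_1\Delta+\Delta K_2\Sigma_2.
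\]
Apply \eqref{e:fejer} to the first two terms in their respective orders. The last two have norm at most $C\delta^2$. After enlarging $C_1=C_1(\theta)\ge1$,
\begin{equation}\label{e:near}
\|R_1R_2\Delta\|\le C_1(L^{-1/2}\delta+\delta^2).
\end{equation}
Choose $L\ge64C_1^4$. Using \eqref{e:near} if $\delta\le1/(4C_1)$, and \eqref{e:far} otherwise, we obtain $\|R_1R_2\Delta\|\le\delta/2$. Finally $\Delta=F_1\Delta+R_1F_2\Delta+R_1R_2\Delta$, so Lemma \ref{l:win}(b) gives $\delta\le3\|\Delta\|_{(m)}+\delta/2$.
\end{proof}

We turn to the cone of Section 2.2.

\begin{lemma}\label{l:cone}
For every symmetric $H$ and every $Z\in\mathcal Z$,
\[
\|H\|_{(2r)}\le\|H\|_{\mathcal K}\le\|H\|,\qquad\|Z\circ H\|\le3\|H\|_{\mathcal K}.
\]
For every linear extension $\sigma$, some $Z\in\mathcal Z$ has $Z_{ij}=1$ whenever $|\sigma(i)-\sigma(j)|\le r$.
\end{lemma}

\begin{proof}
Members of $\mathcal K$ are positive semidefinite, so $\|H\|_{\mathcal K}\le\|H\|$. Let $v$ be supported on a $2r$-window. By Lemma \ref{l:win}(a) the window has a cover $\mathcal L'$ of cost at most $b$, and this cover uses no deleted set. Assign each index of the window to one covering set. Put $y_{(A,i)}=v_i$ if $i$ is assigned to $A$, and zero otherwise. The matrices $Y^{\mathcal T}=1\{\mathcal T\subset\mathcal L'\}yy'$ satisfy \eqref{e:K1}--\eqref{e:K3}. Hence $vv'\in\mathcal K$, which gives the first inequality.

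Multiplying the $((A,i),(B,j))$ entry of every $Y^{\mathcal T}$ by $u_iu_j$ preserves the constraints. So if $Z_1\in\mathcal K$ has unit diagonal and $u$ is a unit vector, then $Z_1\circ uu'$ lies in $\mathcal K$ and has trace one. Therefore $|u'(Z_1\circ H)u|\le\|H\|_{\mathcal K}$, and the bound for $Z$ follows. For the last claim take $2Z_{\sigma,2r}-Z_{\sigma,r}$ and use Lemma \ref{l:win}(b).
\end{proof}

Bounding each block of $S-\Sigma$ separately would lose a polynomial factor when the covering sets have different sizes. The next proof avoids this by squaring the rows belonging to the larger set.

\begin{lemma}\label{l:noise}
Let $\Omega\in\mathcal Q$, $t\ge1$ and $x=\log|\mathcal L|+t$, and suppose $b^2x\le n$. With probability at least $1-e^{-t}$,
\[
\|S-\Sigma\|_{\mathcal K}\le Cb\sqrt{x\log p/n}.
\]
\end{lemma}

\begin{proof}
Put $H=S-\Sigma$. For $A\in\mathcal L$ write $x_l=\Gamma_Ax_{l,A}+z_l$, where $\Gamma_A=\Sigma_{\cdot A}\Sigma_{AA}^{-1}$. Then $\|\Gamma_A\|\le\theta^2$, and $z_l$ is independent of $x_{l,A}$ with covariance $\Sigma^\perp\preceq\Sigma$. The rows of $H$ indexed by $A$ are
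\[
H_{A\cdot}=H_{AA}\Gamma_A'+W_A,\qquad W_A=n^{-1}\sum_lx_{l,A}z_l'.
\]
Given the $x_{l,A}$, the matrix $W_A'W_A$ is distributed as $n^{-1}\sum_{j\le|A|}\lambda_jg_jg_j'$. Here the $\lambda_j$ are the eigenvalues of $S_{AA}$ and the $g_j$ are independent $\mathcal N_p(0,\Sigma^\perp)$. Let $M_A=\tr(S_{AA})\Sigma^\perp/n$ be its conditional mean, and put $G_A=W_A'W_A-M_A$.

Apply Lemma \ref{l:conc}, with $4x$ in place of $x$, first to $H_{AA}$. Since $|A|x\le n$, this also gives $\|S_{AA}\|\le C$. Then apply it conditionally to $G_A$ on the set $B\cup B'$. A union bound over at most $2|\mathcal L|^3$ events shows that, with probability at least $1-e^{-t}$ and with $\epsilon^2=Cx/n$,
\begin{equation}\label{e:event}
\|H_{AA}\Gamma_A'\|^2\le\epsilon^2s_A^2,\quad\|M_A\|\le\epsilon^2s_A^2,\quad
\|(G_A)_{BB'}\|\le\epsilon^2s_A\max(s_B,s_{B'})
\end{equation}
for all $A,B,B'\in\mathcal L$ with $|B|,|B'|\le|A|$. Fix data satisfying \eqref{e:event}.

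Take $X\in\mathcal K$ with $\tr X\le1$, and put $t_B^{\mathcal T}=\tr Y^{\mathcal T}_{BB}$. By \eqref{e:K3}, $\tr Y^\emptyset=\tr X$. Fix $A$, and let $(y_B)_{B\in\mathcal L}$ be an auxiliary centered random vector with covariance $Y^{\{A\}}$. Regard $y_B$ as a vector in $\mathbb R^p$ supported on $B$. Expectations below refer to this vector. For $\mathcal G\subset\mathcal L$ put $y_{\mathcal G}=\sum_{B\in\mathcal G}y_B$. By \eqref{e:K3},
\[
\E\|y_{\mathcal G}\|^2=t_{\mathcal G}:=\sum_{B\in\mathcal G}t_B^{\{A\}}.
\]

Suppose first that the sizes of the sets in $\mathcal G$ are at most $|A|$ and differ by at most a factor of two. By \eqref{e:K1} and symmetry, $Y^{\{A\}}_{BB'}=Y^{\{A,B,B'\}}_{BB'}$ and $t_B^{\{A,B,B'\}}=t_B^{\{A,B'\}}$. Since $Y^{\{A,B,B'\}}$ is positive semidefinite, for $B,B'\in\mathcal G$ we get
\begin{align*}
\big|\langle(G_A)_{BB'},Y^{\{A\}}_{BB'}\rangle\big|
&\le\|(G_A)_{BB'}\|\big(t_B^{\{A,B'\}}t_{B'}^{\{A,B\}}\big)^{1/2}\\
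&\le\epsilon^2s_A\big(s_{B'}t_B^{\{A,B'\}}+s_Bt_{B'}^{\{A,B\}}\big).
\end{align*}
Summing and using \eqref{e:K2} gives $\E\,y_{\mathcal G}'G_Ay_{\mathcal G}\le10\epsilon^2s_Ab\,t_{\mathcal G}$. By \eqref{e:event} and $s_A\le b$,
\[
\E\|H_{A\cdot}y_{\mathcal G}\|^2\le2\E\|H_{AA}\Gamma_A'y_{\mathcal G}\|^2+2\E\,y_{\mathcal G}'(M_A+G_A)y_{\mathcal G}\le24\epsilon^2s_Ab\,t_{\mathcal G}.
\]
An arbitrary family $\mathcal G$ of sets of size at most $|A|$ splits into at most $\ell=1+\log_2p$ families of this kind. For it we obtain
\[
\E\|H_{A\cdot}y_{\mathcal G}\|^2\le24\ell\epsilon^2s_Ab\,\tr Y^{\{A\}}.
\]

By \eqref{e:K1}, $\sum_{B\in\mathcal G}\langle H_{AB},Y^\emptyset_{AB}\rangle=\E\,y_A'Hy_{\mathcal G}$ and $\E\|y_A\|^2=t_A^\emptyset$. Choose one such family $\mathcal G_A$ for each $A$. The Cauchy--Schwarz inequality and \eqref{e:K2} give
\[
\sum_A\Big|\sum_{B\in\mathcal G_A}\langle H_{AB},Y^\emptyset_{AB}\rangle\Big|
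\le\Big(\sum_At_A^\emptyset\Big)^{1/2}\Big(24\ell\epsilon^2b\sum_As_A\tr Y^{\{A\}}\Big)^{1/2}\le\sqrt{120\ell}\,\epsilon b.
\]
Finally order $\mathcal L$ by size, breaking ties arbitrarily. By symmetry, $\langle H,X\rangle$ is the sum of $\langle H_{AB},Y^\emptyset_{AB}\rangle$ over $B\le A$ plus the same sum over $B<A$. Hence $|\langle H,X\rangle|\le2\sqrt{120\ell}\,\epsilon b$.
\end{proof}

The next lemma produces a prior with small overlaps whenever no short list gives cheap covers. It is similar in spirit to the duality between covers and spread measures in Talagrand (2010). For a nonempty set $U$ put $\nu_U=1_U/|U|$.

\begin{lemma}\label{l:dual}
For each $d\ge1$ there is a distribution on the nonempty $k$-windows such that independent draws $U,U'$ satisfy
\[
\big(\E\langle\nu_U,\nu_{U'}\rangle^d\big)^{1/d}\le(1+\log p)^3/\tau_d^2.
\]
\end{lemma}

\begin{proof}
Put $\ell=1+\log p$. Let $V=\E\,\nu_U^{\otimes d}$ be the point of least Euclidean norm in the convex hull of the tensors $\nu_U^{\otimes d}$. Write its norm as $\gamma^d$, with $\gamma>0$. The left side of the claim is $\gamma^2$. It suffices to construct a list with at most $3p^d$ sets and covering cost at most $\ell^{3/2}/\gamma$.

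For a sequence $u\in[p]^j$ with $0\le j\le d$, let $m(u)$ be the Euclidean norm of the slice of $V$ whose first indices are $u$. Then $m(\emptyset)=\gamma^d$, and $m(u)=V_u$ when $j=d$. For $j<d$ and $m(u)>0$, the numbers $z_u(i)=m(u,i)/m(u)$ form a nonnegative unit vector $z_u$. Let $\mathcal L$ contain the singletons and, for each such $u$ and each $s\le p$, the set $A_{u,s}$ of the $s$ largest coordinates of $z_u$, with ties broken in a fixed way. Then $|\mathcal L|\le p+p\sum_{j<d}p^j\le3p^d$.

Fix a nonempty window $U$ and let $\rho=\max_u\langle\nu_U,z_u\rangle$. Then $\sum_i\nu_U(i)m(u,i)\le\rho\,m(u)$ for every $u$ of length less than $d$. Minimality of $V$, followed by $d$ applications of this inequality, gives
\[
\gamma^{2d}\le\langle V,\nu_U^{\otimes d}\rangle\le\rho^d\gamma^d.
\]
So $\langle\nu_U,z_u\rangle\ge\gamma$ for some $u$. Let $z_{(1)}\ge\cdots\ge z_{(p)}$ be the entries of $z_u$, and put $\delta_s=z_{(s)}-z_{(s+1)}$ with $z_{(p+1)}=0$. Then $z_u=\sum_s\delta_s1_{A_{u,s}}$ and
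\[
\sum_s\delta_s\sqrt s=\sum_sz_{(s)}\big(\sqrt s-\sqrt{s-1}\big)\le\sqrt\ell.
\]
It follows that some $A=A_{u,s}$ satisfies
\[
s_A\le\frac{\sqrt\ell}{\gamma}\cdot\frac{|U\cap A|}{|U|}.
\]
Remove $A$ from $U$ and repeat, which is possible because subsets of windows are windows. The successive fractions $|U\cap A|/|U|$ sum to at most $\sum_{i\le p}1/i\le\ell$. The resulting cover costs at most $\ell^{3/2}/\gamma$.
\end{proof}

\begin{lemma}\label{l:array}
Suppose that $jm$ disjoint sets of size $u$ are arranged in $j$ rows of $m$ sets, and that every union of one set from each row is a $k$-window. Then $\tau_d^2\ge c\min\{jmu,\ j^2u/(d\log p)\}$.
\end{lemma}

\begin{proof}
Take a list with at most $3p^d$ members. Intersect them with the union of the array, which only lowers costs, so that $|A|\le jmu$. Form $U$ by choosing one set from each row uniformly and independently. Then $\xi=|U\cap A|/u$ is a sum of independent $[0,1]$ variables, so $\E e^\xi\le e^{2\E\xi}$, and $\E\xi=|A|/(mu)$. With $x=\log(4p^d)$, a union bound gives a window $U$ with $|U\cap A|\le2|A|/m+ux$ for all $A$. Since also $|U\cap A|\le|A|$,
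\[
|U\cap A|\le2|A|/m+\min(|A|,ux)\le s_A\big(2\sqrt{ju/m}+\sqrt{ux}\big).
\]
Every cover of $U$ therefore costs at least $ju/(2\sqrt{ju/m}+\sqrt{ux})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:minimax}}]
\emph{Upper bound in (a).} Let $\hat\Delta=\hat\Omega_1-\Omega$. Strong convexity of $-\log\det$ on $\mathcal Q$ and the definition of $\hat\Omega_1$ give
\begin{equation}\label{e:basic}
\|\hat\Delta\|_F^2/(2\theta^2)\le|\langle S-\Sigma,\hat\Delta\rangle|.
\end{equation}
Fix a linear extension $\sigma_0$ in which $\Omega$ is banded, and let $\rho>0$. For each linear extension $\sigma$, let $\mathcal D_\sigma$ consist of the symmetric matrices supported on the union of the bands of $\sigma$ and $\sigma_0$, with $\|\Delta\|_F\le\rho$ and $\|\Delta\|\le\theta$. This is the unit ball of a norm in dimension at most $4pk$. It has a $1/2$-net in that norm with at most $5^{4pk}$ points, and the supremum of a linear functional is at most twice its maximum on the net.

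Put $x=4pk\log5+\log e(P)+t$ with $t\ge1$. By Lemma \ref{l:conc}, with probability at least $1-e^{-t}$,
\[
\max_\sigma\sup_{\Delta\in\mathcal D_\sigma}|\langle S-\Sigma,\Delta\rangle|\le C\big(\rho\sqrt{x/n}+x/n\big).
\]
The right side is less than $\rho^2/(2\theta^2)$ when $\rho$ is a large constant multiple of $\sqrt{x/n}$. If $\|\hat\Delta\|_F>\rho$, then $\rho\hat\Delta/\|\hat\Delta\|_F$ lies in some $\mathcal D_\sigma$, contradicting \eqref{e:basic}. Integrating over $t$, and using $\|\hat\Delta\|_F^2\le\theta^2p$, proves the bound.

\emph{Upper bound in (b).} Let $\Omega\in\mathcal Q$, and let $\Omega_k$ be a nearest point of $\mathcal B(P,k)$. By Lemma \ref{l:stable} and the definition of $\hat\Omega_2$,
\[
\|\hat\Omega_2^{-1}-\Omega_k^{-1}\|\le12\|S-\Omega_k^{-1}\|_{(Lk)}\le12\|S-\Sigma\|_{(Lk)}+12\theta^2\dist_k(\Omega).
\]
By Lemma \ref{l:win}(a), $\log|\mathcal W_{Lk}|\le C\{k+\log a_k(P)\}$. Apply Lemma \ref{l:conc} to each window and take a union bound. Since the error is also at most $\theta$, we obtain
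\begin{equation}\label{e:oracle}
\E\|\hat\Omega_2-\Omega\|^2\le C\,\dist_k(\Omega)^2+C\min\big[1,\{k+\log a_k(P)\}/n\big].
\end{equation}

\emph{Lower bounds.} For $\Omega\in\mathcal Q$, the Kullback--Leibler divergence of the sample from a standard Gaussian sample is at most $Cn\|\Omega-I\|_F^2$. We use Fano's inequality in the following form. If $\log|\mathcal V|\ge3$, the matrices $\Omega_v$, $v\in\mathcal V$, are $\delta$-separated, and these divergences are at most $\frac14\log|\mathcal V|$, then the minimax squared risk is at least $\delta^2/8$. Below we apply Lemma \ref{l:pack}. If $h<200$, the required bound is $O(1/n)$ and follows instead by testing $I$ against $I+cn^{-1/2}1_{\{1\}}1_{\{1\}}'$.

For (b), take $\mathcal F=\mathcal W_k$ and $\mathcal E=\mathbb R^p$. Then $h\asymp k+\log a_k(P)$. Put $\Omega_v=I+\beta vv'$ with $\beta^2=c\min(1,h/n)$. For small $c$ these matrices lie in $\mathcal B(P,k)$ and meet the divergence condition. Their spectral distances are $\beta\{1-(v'\tilde v)^2\}^{1/2}\ge\beta/6$. This proves (b).

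For (a), let the coordinates be the unordered pairs of variables. Write ${\rm Sym}(v)$ for the symmetric matrix with zero diagonal and off-diagonal entries $v$. We use two families.

The first has one member, the set of pairs in the band of a fixed linear extension. It contains at least $pk/4$ pairs, so $h\ge cpk$. The matrix ${\rm Sym}(g_U)$ is block tridiagonal with at most $3p$ Gaussian blocks of order at most $k$. The usual norm bound for Gaussian matrices gives $\|{\rm Sym}(g_U)\|^2\le C(k+\log p)$ on a set $\mathcal E$ of measure at least $3/4$.

The second family contains, for each linear extension, its set of $p-1$ consecutive pairs. This set determines the extension up to reversal, so $h\ge\log\{e(P)/2\}$. For all its members simultaneously, $\|{\rm Sym}(g_U)\|^2\le4\|g\|_\infty^2\le C\log p$ on a set $\mathcal E$ of measure at least $3/4$.

Since $n\ge\log p$, in both cases the vectors of Lemma \ref{l:pack} satisfy $\|{\rm Sym}(v)\|^2\le C\max(n,k)/h$. Put $\Omega_v=I+\beta\,{\rm Sym}(v)$ with $\beta^2=ch/\max(n,k)$. For small $c$ these matrices lie in $\mathcal B(P,k)$, meet the divergence condition and are $\beta/4$-separated in Frobenius norm. The larger of the two resulting bounds is at least $c\{pk+\log e(P)\}/\max(n,k)$, which proves (a).
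\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:alg}}]
Both $\Omega$ and $\hat\Omega$ lie in $\mathcal Q$, so we may assume $b^2(\log|\mathcal L|+t)\le n$. Let $\Omega_k$ be a nearest point of $\mathcal B(P,k)$, banded in the order $\sigma$. The matrix
\[
\Sigma_0=\theta^{-1}\sum_{j=0}^J(I-\Omega_k/\theta)^j
\]
is $(\sigma,r)$-banded, and $\|\Sigma_0-\Omega_k^{-1}\|\le\theta(1-\theta^{-2})^J\le\theta/n$. Put $H=S-\Sigma_0$ and $\lambda=\|H\|_{\mathcal K}$. Then
\[
\lambda\le\|S-\Sigma\|_{\mathcal K}+\theta^2\dist_k(\Omega)+\theta/n.
\]

By Lemma \ref{l:cone}, every $Z\in\mathcal Z$ has $\|Z\circ H\|\le3\lambda$ and $\|H-Z\circ H\|_{\mathcal K}\le4\lambda$. Some $Z\in\mathcal Z$ also has $Z\circ\Sigma_0=\Sigma_0$, so the minimum in Step 1 is at most $4\lambda$. Consequently
\[
\|\Sigma_0-\hat Z\circ\Sigma_0\|_{\mathcal K}\le8\lambda+1/n.
\]
The matrix on the left is $(\sigma,r)$-banded, whatever $\hat Z$ is. By Lemmas \ref{l:win}(c) and \ref{l:cone}, its spectral norm is at most $24\lambda+3/n$. Hence
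\[
\|\hat Z\circ S-\Sigma_0\|\le27\lambda+3/n.
\]
Clipping gives a nearest point of $\mathcal Q$ in spectral norm, so it at most doubles the distance to $\Sigma$. Inversion multiplies that distance by at most $\theta^2$. Lemma \ref{l:noise} and $b\le C\tau\log n$ now give the error bound.

It remains to check the running time. The system \eqref{e:K1}--\eqref{e:K3} has size polynomial in $|\mathcal L|$, and \eqref{e:K2} gives $\tr Y^{\mathcal T}\le(5b)^3\tr Y^\emptyset$. Consider the diagonal matrices $Y^{\mathcal T}$ with entry $|\mathcal L|^{-|\mathcal T\cup\{A\}|}$ at $(A,i)$. They satisfy \eqref{e:K1} and \eqref{e:K3}, and they satisfy \eqref{e:K2} with $4b$ in place of $5b$. The scaling in the proof of Lemma \ref{l:cone} gives the resulting $X$ unit diagonal, or trace $1/2$, and leaves an inverse polynomial margin in all inequalities. Both feasible sets therefore have polynomially bounded radius and contain an explicit ball of inverse polynomial radius in their affine hull. The ellipsoid method (Gr\"otschel et al., 1988, Chapter 4) evaluates $\|\cdot\|_{\mathcal K}$ and solves Step 1 in polynomial time.
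\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:low}}]
(a) Draw $U$ as in Lemma \ref{l:dual}, and let $v$ have independent entries $\pm|U|^{-1/2}$ on $U$, with equal probabilities. Put $\gamma^2=(1+\log p)^3/\tau_d^2$. For an independent copy $\tilde v$ and $j\le d$, comparison of random signs with Gaussian variables and Jensen's inequality give
\[
\E(v'\tilde v)^{2j}\le(2j-1)!!\,\E\langle\nu_U,\nu_{U'}\rangle^j\le2^jj!\,\gamma^{2j}.
\]
We use the Hermite expansion of the spiked model, as in Bandeira et al.\ (2020). The likelihood ratio of one observation $x$ is $\sum_{j\ge0}\beta^j{\rm He}_{2j}(v'x)/(2^jj!)$. For $n$ observations, the likelihood ratios of $v$ and $\tilde v$ have inner product $\{1-\beta^2(v'\tilde v)^2\}^{-n/2}$ under $\E_0$. The term in $\beta^{2j}$ is the contribution of Hermite degree $2j$. The projection of the averaged likelihood ratio on degrees $1,\ldots,2d$ therefore has squared norm
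\[
\sum_{j=1}^d\frac{\frac n2(\frac n2+1)\cdots(\frac n2+j-1)}{j!}\,\beta^{2j}\,\E(v'\tilde v)^{2j}\le\sum_{j=1}^d(3n\beta^2\gamma^2)^j\le2\varepsilon.
\]
The Cauchy--Schwarz inequality proves (a).

(b) Symmetrizing $\hat\Omega$ does not increase its error, so assume it is symmetric. Let $\delta^2$ denote the supremum in the statement. Apply (a) with $dq$ in place of $d$, the largest permitted $\beta$, and $f=\tr\{(\hat\Omega-I)^{2q}\}$. This gives
\[
\E_1\|\hat\Omega-I\|^{2q}\le\E_1f\le2(\E_0f^2)^{1/2}\le2p\,\delta^{2q}.
\]
The matrix $(I+\beta vv')^{-1}$ lies in $\mathcal B(P,k)$, at distance at least $\beta/2$ from $I$. By the triangle inequality, $\beta/2\le\delta+(2p)^{1/(2q)}\delta\le4\delta$, which proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:pc}}]
Suppose the risk is less than $N^{1-\delta}/n$ for all large $N$. Consider a planted clique problem with clique size $\kappa=\lfloor N^{1/2-\delta/4}\rfloor$. Split the vertices into two fixed halves. Let $U_1,U_2\subset[N]$ be the two parts of the clique, both empty under the null. Under the alternative each has at least $\kappa/3$ elements with probability tending to one.

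We first pass to Gaussian noise, in the manner of Ma and Wu (2015). Put $u=3\sqrt{\log N}$ and $\mu=1/(2u)$. Let $\phi$ be the standard normal density, and let $f_1$ be the $\mathcal N(\mu,1)$ density conditioned on $[-u,u]$. For large $N$ we have $f_1\le2\phi$, so $f_0=2\phi-f_1$ is a density. Replace each entry $a$ of the $N\times N$ adjacency matrix between the halves by an independent draw from $f_a$. The resulting matrix $G$ is within total variation $o(1)$ of $\mu1_{U_1}1_{U_2}'$ plus independent standard normal noise.

Draw independent standard normal $n\times N$ matrices $\mathbb X_1$ and $\mathbb W$. With probability tending to one, $\|\mathbb X_1\|\le3\sqrt n$. On this event put
\[
\mathbb X_2=\frac{\mathbb X_1G}{3\sqrt n}+\Big(I-\frac{\mathbb X_1\mathbb X_1'}{9n}\Big)^{1/2}\mathbb W.
\]
If $G$ has exactly the Gaussian law above, then given $\mathbb X_1$ the matrix $\mathbb X_2$ equals $\mathbb X_1\Gamma'$ plus standard normal noise, where $\Gamma'=\mu1_{U_1}1_{U_2}'/(3\sqrt n)$. Up to total variation $o(1)$, the rows of $(\mathbb X_1,\mathbb X_2)$ are thus a Gaussian sample with the block Cholesky decomposition
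\[
\Omega=T'T,\qquad T=\begin{pmatrix}I&0\\-\Gamma&I\end{pmatrix}.
\]
Place these variables on an antichain of size $2N$, which can be found by bipartite matching. Fill the other coordinates with independent standard normal variables.

The matrix $\Omega-I$ is supported on an antichain of at most $\kappa\le k$ variables, and $\|\Omega-I\|\le\kappa/\sqrt n\to0$. So $\Omega\in\mathcal B(P,k)$ for large $N$. Under the null, $\Omega=I$. Under the alternative, with probability tending to one,
\[
\|\Omega-I\|^2\ge\|\Gamma\|^2\ge cN^{1-\delta/2}/(n\log N).
\]
By Markov's inequality, the test that rejects when $\|\hat\Omega-I\|^2>N^{1-3\delta/4}/n$ has both error probabilities tending to zero. This contradicts the hypothesis.
\end{proof}

\begin{proof}[\textbf{Proofs of the corollaries}]
The upper bounds in Corollaries \ref{c:groups} and \ref{c:chains} come from the lists of Section 4, which have at most $3p^2$ members. For the lower bound in Corollary \ref{c:groups}, use $\tau_d^2\ge k$ and apply Lemma \ref{l:array} inside the largest group, with $u=1$, $j=\min(k,p_{\max})$ and $m=\lfloor p_{\max}/j\rfloor$.

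For Corollary \ref{c:chains}, cut from each of the $j=w$ sequences $m=\lfloor p/(wu)\rfloor$ disjoint intervals of length $u=\lfloor k/w\rfloor$. A union of one interval from each sequence is a $k$-window, as one sees by listing first all variables that precede those intervals. Since $jmu\ge p/2$ and $j^2u\ge kw/2$, Lemma \ref{l:array} gives the claim.

For Corollary \ref{c:decay}, put $k=\lfloor n^{1/(2\alpha+1)}\rfloor$. The minimax upper bound follows from \eqref{e:oracle}. The bound for Algorithm 1 follows from Theorem \ref{t:alg}, using the better of this $k$ and $\lfloor n^{1/(2\alpha+2)}\rfloor$. For the lower bounds, note that a matrix in $\mathcal B(P,j)$ within $j^{-\alpha}$ of $I$ belongs to $\mathcal A(P,\alpha)$. The packing argument of Theorem \ref{t:minimax}(b), applied to a single window of size $k$, uses such matrices with $\beta^2=ck/n\le k^{-2\alpha}$, and gives the minimax lower bound. The matrices in the proof of Theorem \ref{t:pc} are of this kind with $j=\kappa$, because $N^{\alpha+1}\le n$ implies $\kappa/\sqrt n\le\kappa^{-\alpha}$.
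\end{proof}

\end{document}
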